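# Existence of Globally Stable Division-Free Adaptive Observers for Polynomially Parameterized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant SISO systems whose matrices are polynomial in unknown physical parameters are considered. It is determined when these parameters can be identified from the DREM regression for the transfer function coefficients by a globally stable law without divisions. The parameterization is assumed to be regular on an open admissible domain, and the regressor to be finitely exciting. Global stability means uniform convergence from all initial states with an ultimately bounded state. A globally stable polynomial law exists if and only if no admissible parameter vector shares its coefficients with another real vector, *admissible or not*. If this criterion is met, a determinant formula gives a law with a monotonically and exponentially decreasing error. Otherwise, no rational law of any order is globally stable. For minimal systems whose matrices determine the parameters, the same criterion governs rational observers of the physical state that use the standard filters. The cost of violating the criterion is also quantified: a ladder network with $m$ arbitrary positive parameters requires exactly $m$ absolute values in an otherwise polynomial law.

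## I. Introduction

Classical adaptive observers [1] recover the transfer function coefficients $\psi$ and the state of a canonical form. To recover the physical state, the dependence $\psi(\theta)$ on the physical parameters has to be inverted. Substituting transient estimates into the inverse may cause a division by zero. The known ways around this difficulty that are closest to the present note form two groups.

The first group relies on monotonicity. In [2], [3] the parameterization is assumed to be strongly monotone, possibly after a change of coordinates. This is a sufficient condition only, and the inverse change of coordinates may itself be singular.

The second group relies on linearization. Glushchenko and Lastochkin [4] start from the regression $\mathcal Y=\Delta\psi(\theta)$ with a scalar regressor, which is produced by a parameter estimation-based observer [5] and dynamic regressor extension and mixing (DREM) [6]. They assume that *heterogeneous mappings* convert it, without divisions, into a regression that is linear in $\theta$. The resulting law converges exponentially from any initial estimate. The same hypothesis underlies [7], [8], and it is again only sufficient. Other studies use search dynamics under persistent excitation [9], or examine when the regression is identifiable [10].

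A related line of work comes from analog computation. Polynomial differential equations can stabilize any algebraic number [11], and any algebraic function away from its branch points [12], but only from a restricted set of initial states.

This leaves open a question suggested by [4]: *which physical parameterizations admit a division-free law that works from every initial state?* Call $\theta'\ne\theta$ a *twin* of $\theta$ if $\psi(\theta')=\psi(\theta)$. One would expect only physically admissible twins to matter. For polynomial parameterizations satisfying Assumption 2, and for global stability in the sense of Definition 2, the answer is different.

- **R1.** A globally stable polynomial or rational identification law exists if and only if no admissible parameter has a twin in the whole real space. A polynomial law with affine dynamics exists if and only if there are no complex twins either.
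- **R2.** For minimal systems whose matrices determine $\theta$, the absence of real twins is also necessary and sufficient for globally stable rational observation of the physical state. This holds even if the observer uses every signal of the filters.
- **R3.** If $m$ parameters range over the positive orthant and enter $\psi$ through their squares, an otherwise polynomial law needs at least $m$ absolute values. This bound is attained.

The positive part needs neither monotonicity nor linearizability. The law is designed in three steps.

- **S1.** One auxiliary parameter is appended to $\theta$, which neutralizes twins that escape to infinity.
- **S2.** A linear error is multiplied over the true parameter and all its twins. The product is a computable determinant, in which conjugate twins contribute nonnegative factors.
- **S3.** These products are summed over finitely many directions.

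The tools are classical. The determinant in S2 is a $u$-resultant [13]. The negative part combines the index of a dissipative vector field [14] with a comparison of real and complex zero counts, in the spirit of [15], [16]. The proof of R3 adds the fan argument of real algebraic geometry [17]. The affine case of R1 is a dynamic form of the known link between complex identifiability and rationality [18]. McMullen's theorem on rational root-finding iterations [19] is an earlier impossibility result of similar flavor, with a different model and mechanism. No earlier statement of the real-twin criterion or of R3 is known to the author.

Section II states the problem, and Section III delimits the linearization approach. Section IV contains the results and Section V the examples. Section VI concludes. The proofs of the lemmas and theorems are collected in the Appendix.

**Notation and Definitions.** The norm $\|\cdot\|$ is Euclidean, and $\partial=d/dt$. A *rational* system is one whose right-hand side and output are ratios of real polynomials, with denominators that have no real zeros. Polynomial laws and their usual normalized versions are rational. A vector is *generic* over a countable field if its entries are algebraically independent over that field. Almost every real vector is generic.

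**Definition 1.** A regressor $\varphi$ is finitely exciting ($\varphi\in\mathrm{FE}$) if $\int_0^{t_e}\varphi\varphi^{\rm T}dt>0$ for some $t_e$.

**Definition 2.** The system $\dot z=F(z,\omega(t))$, $\hat\chi=H(z,\omega(t))$, $z\in\mathbb R^N$, is a *globally stable* estimator of $\chi(t)$ if there is $R\ge0$ with the following property. For every $\rho>0$ there is a function $\beta_\rho$, decreasing to zero, such that each solution with $\|z(t_1)\|\le\rho$, $t_1\ge0$, exists for all $t\ge t_1$ and satisfies

$$\|z(t)\|\le R+\beta_\rho(t-t_1),\qquad \|\hat\chi(t)-\chi(t)\|\le\beta_\rho(t-t_1).\tag{1}$$

Neither a convergence rate nor convergence of $z$ itself is required. Both $R$ and $\beta_\rho$ may depend on the plant and the signals.

## II. Problem Statement

The plant is

$$\dot x=A(\theta)x+B(\theta)u,\qquad y=C^{\rm T}x,\qquad t\ge0,\tag{2}$$

where $x\in\mathbb R^n$ is unmeasured and $u,y\in\mathbb R$ are measured. The vector $C$ and the polynomial mappings $A,B$ are known. The unknown $\theta$ lies in a nonempty open set $D_\theta\subset\mathbb R^m$.

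Let $A_0$ be the upper shift matrix and $C_0=\mathrm{col}\{1,0,\dots,0\}$. Choose $\sigma>0$ and $K$ such that $A_K=A_0-KC_0^{\rm T}$ is Hurwitz. The filters of [4], with zero initial conditions, are

$$\begin{gathered}\dot\Omega=A_K\Omega+I_ny,\qquad \dot P=A_KP+I_nu,\\
q=y-C_0^{\rm T}\Omega K,\qquad \varphi=\mathrm{col}\{\Omega^{\rm T}C_0,\ P^{\rm T}C_0,\ e^{A_K^{\rm T}t}C_0\},\\
\dot{\bar\varphi}=e^{-\sigma t}\varphi\varphi^{\rm T},\qquad \dot{\bar q}=e^{-\sigma t}\varphi q.\end{gathered}\tag{3}$$

Let $\psi(\theta)\in\mathbb R^r$ consist of some or all of the $2n$ transfer function coefficients, and let $D_\psi=\psi(D_\theta)$. By [4, Lemma 1], the scalar $\Delta=\det\bar\varphi$ and the corresponding subvector $\mathcal Y$ of $\mathrm{adj}\{\bar\varphi\}\bar q$ satisfy

$$\mathcal Y(t)=\Delta(t)\psi(\theta).\tag{4}$$

**Assumption 1.** The input is continuous, $u$ and $x$ are bounded, and $\varphi\in\mathrm{FE}$.

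Under this assumption $\Delta$ is continuous, bounded and nonnegative, and $\Delta(t)\ge\Delta_{\min}>0$ for $t\ge t_e$. Any function with these properties is called an *admissible regressor*.

**Assumption 2.** For every $\theta\in D_\theta$, $\operatorname{rank}\nabla\psi(\theta)=m$, and $\psi(\theta)$ is a nonsingular point of the Zariski closure $V$ of $\psi(\mathbb C^m)$.

For $r=m$, which is the setting of [4], the second condition is automatic, and Assumption 2 is condition (9) of that paper. For $r>m$ the second condition can be enforced by removing a proper algebraic subset from $D_\theta$.

**Assumption 3** (used only for state observation). The plant is controllable and observable on $D_\theta$, and the mapping $\theta\mapsto(A(\theta),B(\theta))$ is injective on $\mathbb R^m$.

An *identification law* is a system of any finite order

$$\dot z=F(z,\Delta,\mathcal Y),\qquad \hat\theta=H(z,\Delta,\mathcal Y).\tag{5}$$

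It is called globally stable if it is a globally stable estimator of $\theta$ for every $\theta\in D_\theta$ and every admissible regressor in (4).

An *observer* is a system of any finite order

$$\dot z=F(z,\omega),\qquad\hat x=H(z,\omega),\qquad \omega=(u,y,\Omega,P,e^{A_Kt},e^{-\sigma t},\bar\varphi,\bar q).\tag{6}$$

It is called globally stable if it is a globally stable estimator of $x(t)$ for every $\theta\in D_\theta$ and every experiment that satisfies Assumption 1.

The goal is to find out exactly when (5) and (6) can be globally stable with polynomial or rational $F,H$.

## III. Preliminaries

Hypothesis 2 of [4] asks for a factorization

$$\mathcal G(\psi(\theta))\,\theta=\mathcal S(\psi(\theta)),\qquad\det\mathcal G\ne0\ \text{ on }D_\psi,\tag{7}$$

with heterogeneous $\mathcal G$ and $\mathcal S$. Heterogeneity of $\mathcal G$ gives, for $p\in D_\psi$, small $\Delta>0$ and some integer $\ell$,

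$$\Pi(\Delta)\mathcal G(p)=\mathcal T(\Delta,\Delta p),\qquad\det\Pi(\Delta)\ge\Delta^\ell,$$

and likewise for $\mathcal S$.

Suppose that $\Pi$ and $\mathcal T$ are infinitely differentiable near the origin, which is where $(\Delta,\mathcal Y)$ starts. Then $\Pi^{-1}=O(\Delta^{-\ell})$. Replacing $\mathcal T$ by its Taylor polynomial of degree $\ell$ therefore changes $\Pi^{-1}\mathcal T(\Delta,\Delta p)$ by $O(\Delta)$. So $\mathcal G$ is a pointwise limit of polynomials of degree at most $\ell$, and hence is such a polynomial on $D_\psi$. The same applies to $\mathcal S$.

The identity in (7) then extends to all $\theta\in\mathbb C^m$. A twin would solve the same nonsingular linear system as $\theta$, which is impossible. Thus, with smooth mappings, the hypothesis of [4] excludes even complex twins, and it fails already for $\psi=\theta^3$. The radicals allowed in [4] escape this argument because they are not smooth at the origin.

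From now on, a *twin* of $\theta\in D_\theta$ is any $\theta'\in\mathbb C^m\setminus\{\theta\}$ with $\psi(\theta')=\psi(\theta)$. It is *real* if $\theta'\in\mathbb R^m$. It need not lie in $D_\theta$.

## IV. Main Result

Let $\Theta(\theta)$ be the vector to be identified. Its first $m$ entries are $\theta$. The others, if any, are ratios of polynomials whose denominators do not vanish on $D_\theta$.

By Assumption 2, the field $\mathbb R(\theta)$ has a finite dimension $d$ over its subfield $\mathbb R(\psi)$. Fix a basis, and let $M[g]$ be the $d\times d$ matrix of multiplication by $g\in\mathbb R(\theta)$. Its entries are rational functions of $p=\psi$. Recall that $g$ is *integral* over $\mathbb R[\psi]$ if it is a root of a monic polynomial with coefficients in $\mathbb R[\psi]$.

**Lemma 1.** *Under Assumption 2 there are polynomials $b(\theta)$ and $c(p)$, positive on $D_\theta$ and $D_\psi$ respectively, with the following properties. The function $b$ and the entries of $w=\mathrm{col}\{1,b\Theta\}$ are polynomials that are integral over $\mathbb R[\psi]$. Moreover,*

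$$\mathcal N(\lambda,z,p)=c(p)\det M\big[\lambda^{\rm T}(bz-w)\big],\qquad\lambda,z\in\mathbb R^N,\quad N=1+\dim\Theta,\tag{8}$$

*is given on $V$ by a polynomial in $(\lambda,z,p)$.*

The proof of Lemma 1 is in the Appendix.

Put $\vartheta=\mathrm{col}\{1/b,\Theta\}$, so that $w=b\vartheta$. Let $\Lambda$ consist of the vectors $\mathrm{col}\{1,l,\dots,l^{N-1}\}$ for $l=1,\dots,\lceil d/2\rceil(N-1)+1$.

**Lemma 2.** *Let Assumption 2 hold, and let no point of $D_\theta$ have a real twin. Then for each $\theta\in D_\theta$ there is $\kappa>0$ such that*

$$(z-\vartheta)^{\rm T}\sum_{\lambda\in\Lambda}\lambda\,\mathcal N(\lambda,z,\psi(\theta))\ge\kappa\|z-\vartheta\|^2\qquad\forall z\in\mathbb R^N.\tag{9}$$

The proof of Lemma 2 is in the Appendix.

This inequality suggests the law

$$\dot z=-\gamma\sum_{\lambda\in\Lambda}\lambda\,\Delta^\nu\mathcal N(\lambda,z,\mathcal Y/\Delta),\qquad\hat\Theta=\mathrm{col}\{z_2,\dots,z_N\},\tag{10}$$

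with $\gamma>0$ and an integer $\nu\ge\max\{1,\deg_p\mathcal N\}$. The factor $\Delta^\nu$ cancels every denominator offline, so (10) is polynomial in $(z,\Delta,\mathcal Y)$. For $\Theta=\theta$ its order is $m+1$.

The next two lemmas provide the converse.

**Lemma 3.** *Let $\dot z=f(z)$, with scalar output $h(z)$, be a rational system with coefficients in a field $\mathbb K\subset\mathbb R$. Suppose that its solutions satisfy the first bound in (1), and that $h$ has the same value $\chi$ at all real equilibria. If an automorphism $\tau$ of the field $\mathbb C$ fixes $\mathbb K$ pointwise and $\tau(\chi)$ is real, then $\tau(\chi)=\chi$.*

**Lemma 4.** *Let Assumption 2 hold, and let some point of $D_\theta$ have a real twin. Let $\mathbb K_0\subset\mathbb R$ be a countable field containing the coefficients of $\psi$. Then there are $\theta\in D_\theta$, a real twin $\theta'$ of $\theta$, and an automorphism $\tau$ of $\mathbb C$ that fixes $\mathbb K_0(\psi(\theta))$ pointwise and maps $\theta$ to $\theta'$.*

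The proofs of Lemmas 3 and 4 are in the Appendix.

**Theorem 1.** *Under Assumption 2 the following statements are equivalent:*

1. *no point of $D_\theta$ has a real twin;*
2. *a globally stable polynomial identification law exists;*
3. *a globally stable rational identification law exists.*

*If they hold, every solution of (10) satisfies*

$$\|z(t)-\vartheta\|\le\exp\Big(-\gamma\kappa\int_{t_1}^t\Delta^\nu ds\Big)\|z(t_1)-\vartheta\|,\qquad t\ge t_1\ge0.\tag{11}$$

*Furthermore, a globally stable polynomial law with $F$ affine in $z$ exists if and only if no point of $D_\theta$ has a twin in $\mathbb C^m$.*

The proof of Theorem 1 is in the Appendix.

One might hope to bypass this criterion by estimating only the state, or by using more signals than $\Delta$ and $\mathcal Y$. The next theorem rules out both options within the class (6).

Let $L(\theta)$ be the gain that assigns a fixed Hurwitz characteristic polynomial to $A-LC^{\rm T}$. By Ackermann's formula and observability, it is a ratio of polynomials without poles on $D_\theta$. Apply (10) to $\Theta=\mathrm{col}\{\theta,\mathrm{vec}A,B,L\}$ and, as in [4], set

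$$\dot{\hat x}=\hat A\hat x+\hat Bu-\hat L(C^{\rm T}\hat x-y).\tag{12}$$

**Theorem 2.** *Let $\psi$ contain all $2n$ coefficients, and let Assumptions 2 and 3 hold. A globally stable rational observer (6) exists if and only if no point of $D_\theta$ has a real twin. In that case the polynomial observer (10), (12) is globally stable, and under Assumption 1 both $\hat x-x$ and $\hat\Theta-\Theta$ converge to zero exponentially.*

The proof of Theorem 2 is in the Appendix.

When real twins are present, a non-rational operation is needed. A *law with $\mu$ absolute values* is a law (5) in which $F,H$ are polynomials in $z,\Delta,\mathcal Y$ and

$$\alpha_j=|g_j(z,\Delta,\mathcal Y,\alpha_1,\dots,\alpha_{j-1})|,\qquad j=1,\dots,\mu,$$

where the $g_j$ are polynomials. A maximum or minimum of two signals costs one absolute value.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) Let $D_\theta=(0,\infty)^m$, and let $\psi$ be even in each $\theta_j$. Then every globally stable law with $\mu$ absolute values, of any order, has $\mu\ge m$. The value $\mu=m$ is attained if $\theta_j^2=\mathcal S_j(\psi)/\mathcal G(\psi)$ for all $j$, where $\mathcal S_j,\mathcal G$ are scalar polynomials and $\mathcal G>0$ on $D_\psi$.*

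*(ii) For any $D_\theta$, one absolute value suffices if $\theta$ is confined to a known compact subset of $D_\theta$ on which $\psi$ is injective.*

The proof of Theorem 3 is in the Appendix.

**Remark 1.** The negative results concern convergence from *all* initial states. For $\psi=\theta^2$ and $\theta>0$, the law $\dot z=z(\mathcal Y-\Delta z^4)$, $\hat\theta=z^2$, converges unless $z(0)=0$, but it is arbitrarily slow near that state. Theorem 1 shows that no rational redesign removes this defect while keeping the state ultimately bounded in the sense of (1).

**Remark 2.** Lemma 3 has an arithmetic consequence. A real number is a coordinate of the globally asymptotically stable equilibrium of some polynomial vector field over $\mathbb Q$ if and only if it is algebraic and has no other real conjugate. Necessity is the case $\mathbb K=\mathbb Q$ of the lemma. Sufficiency follows from $\dot z=-g(z)$, where $g$ is the monic minimal polynomial. Thus $\sqrt[3]2$ occurs, whereas $\sqrt2$ does not occur in any dimension.

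## V. Analytical Examples

**A. No twins.** For the plant simulated in [4],

$$\psi=\mathrm{col}\{-(\theta_1+\theta_2+\theta_3)\theta_2,\ \theta_3,\ \theta_2\theta_3(\theta_1+\theta_2)\}.$$

Here $\psi_1\psi_2+\psi_3=-\theta_2\theta_3^2$, so there are no twins when $\theta_2\theta_3\ne0$. This is the affine case of Theorem 1.

**B. Only non-real twins.** Let $\psi=\mathrm{col}\{\theta_1^2\theta_2,\theta_1\theta_2^2\}$ on $(0,\infty)^2$. The twins are $e^{\pm2\pi i/3}\theta$, so no smooth heterogeneous factorization exists. The gradient law is not globally stable either, since it stalls at $\hat\theta=0$.

Take $b=\theta_1\theta_2$ and $c=1$. Then $b^3=\psi_1\psi_2$ and $b\theta=\psi$. With $\lambda_l=\mathrm{col}\{1,l,l^2\}$, the law (10) becomes

$$\dot z=-\gamma\sum_{l=1}^5\lambda_l\Big[\Delta\mathcal Y_1\mathcal Y_2(\lambda_l^{\rm T}z)^3-(\Delta+l\mathcal Y_1+l^2\mathcal Y_2)^3\Big].$$

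All its solutions converge exponentially to $\mathrm{col}\{1/(\theta_1\theta_2),\theta_1,\theta_2\}$.

**C. Dependence on the domain.** Let $\psi=\theta^3-3\theta$. The twins solve $\zeta^2+\theta\zeta+\theta^2-3=0$, whose discriminant is $12-3\theta^2$. A globally stable rational law therefore exists for $D_\theta=(2,3)$ but not for $D_\theta=(1,2)$, although $\psi'>0$ on both intervals.

**D. Ladder network and DC motor.** Let $n=m+1$ and $\theta\in(0,\infty)^m$, and consider

$$\dot x_1=-x_1-\theta_1x_2+u,\qquad\dot x_j=\theta_{j-1}x_{j-1}-\theta_jx_{j+1},\quad j=2,\dots,n,\qquad y=x_1,$$

with $\theta_nx_{n+1}:=0$. This is an LC ladder with one resistor, written in energy coordinates. Its transfer function is $Q_2/(Q_1+Q_2)$, where

$$Q_{n+1}=1,\qquad Q_n=s,\qquad Q_j=sQ_{j+1}+\theta_j^2Q_{j+2}.$$

The $Q_j$ are monic and alternately even and odd, so $Q_1$ and $Q_2$ together have $m$ free coefficients. Euclid's algorithm recovers each $\theta_j^2$ from them, dividing only by the preceding squares. Hence $V$ is an $m$-dimensional affine subspace, and Assumptions 2 and 3 hold.

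The parameters are uniquely identifiable on $D_\theta$, but every sign change produces a real twin. By Theorem 2, no rational observer (6) is globally stable. By Theorem 3, a globally stable identification law needs exactly $m$ absolute values. For $m=1$ the plant is a normalized DC motor with measured current, unmeasured speed and an unknown positive motor constant.

## VI. Conclusion and Future Work

For regular polynomial parameterizations, globally stable division-free identification is possible exactly when each admissible parameter is identifiable among all real vectors. Under Assumption 3 the same criterion governs observers of the form (6). Prior knowledge of signs can make the parameters identifiable, but a globally stable rational law cannot use it. For $m$ positive parameters, as many as $m$ absolute values may be needed.

Two questions remain open. The first is whether the obstruction persists when the state of the estimator may grow without bound. The second is whether $m$ absolute values suffice for every regular injective parameterization on a semialgebraic domain. The degree of (10) and its sensitivity to noise also deserve study.

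## Appendix

**Proof of Lemma 1.** Zariski's main theorem is used in the following form [20, Tag 00Q9]. Let $\mathcal A$ be a finitely generated $\mathcal R$-algebra that is quasi-finite at a prime $\mathfrak q$, i.e., $\mathfrak q$ is isolated in its fiber. Let $\mathcal R'$ be the integral closure of $\mathcal R$ in $\mathcal A$. Then there is $b_0\in\mathcal R'\setminus\mathfrak q$ with $\mathcal R'[1/b_0]=\mathcal A[1/b_0]$.

Take $\mathcal R=\mathbb R[\psi]$ and $\mathcal A=\mathbb R[\theta,1/g]$, where $g$ is the product of the denominators of $\Theta$. Since $\mathbb R[\theta]$ is integrally closed, $\mathcal R'\subset\mathbb R[\theta]$.

By the rank condition, each point of $D_\theta$ is isolated in its complex fiber. Hence a power of the corresponding $b_0$ is nonzero at this point and belongs to

$$\mathcal I=\{a\in\mathcal R':\ a\Theta_i\in\mathcal R'\ \text{for all }i\},$$

which is an ideal of $\mathcal R'$. By Hilbert's basis theorem, finitely many elements of $\mathcal I$ have the same common zeros as $\mathcal I$. The sum of their squares is the required $b$.

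The determinant in (8) is the product of the $d$ conjugates of $\lambda^{\rm T}(bz-w)$ over $\mathbb R(\psi)$. Its coefficients with respect to $(\lambda,z)$ therefore lie in $\mathbb R(\psi)$ and are integral over $\mathcal R$. The local ring of $\mathcal R$ at a nonsingular point is integrally closed. So for each $p\in D_\psi$ these coefficients have a common denominator in $\mathcal R$ that is nonzero at $p$. The common denominators form an ideal, and the sum of squares of a finite set of its generators is the required $c$. ∎

**Proof of Lemma 2.** For $\theta$ outside a proper algebraic subset, the complex fiber of $\psi$ through $\theta$ consists of exactly $d$ points, and the determinant in (8) is the product of the values of $\lambda^{\rm T}(bz-w)$ at them.

Fix an arbitrary $\theta\in D_\theta$, and choose points $\theta^k\to\theta$ in $D_\theta$ outside that subset. The twins of $\theta^k$ are non-real, so they form conjugate pairs $\zeta_{kj},\bar\zeta_{kj}$, $j=1,\dots,d'$, where $d=2d'+1$.

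By integrality, $b(\zeta_{kj})$ and the entries of $w(\zeta_{kj})$ are roots of monic polynomials with bounded coefficients. Along a subsequence they converge to some $b_j\in\mathbb C$ and $w_j\in\mathbb C^N$. In the limit, for real $\lambda$ and $z$,

$$\mathcal N(\lambda,z,\psi(\theta))=c(\psi(\theta))\,b(\theta)\,\lambda^{\rm T}(z-\vartheta)\prod_{j=1}^{d'}\big|\lambda^{\rm T}(b_jz-w_j)\big|^2.\tag{A1}$$

Next, each $\|b_jz-w_j\|$ has a positive lower bound $\delta_j$ on $\mathbb R^N$. There are two cases.

- If $b_j=0$, take $\delta_j=1$, because the first entry of $w_j$ is $1$.
- If $b_j\ne0$, then $\zeta_{kj}$ converges, because $w(\zeta)$ contains the block $b(\zeta)\zeta$. Its limit $\zeta_j$ satisfies $\psi(\zeta_j)=\psi(\theta)$. Also $\zeta_j\ne\theta$, because $\psi$ is injective on a complex neighborhood of $\theta$. So $\zeta_j$ is a twin, hence non-real, and one can take $\delta_j=|b_j|\,\|\operatorname{Im}\zeta_j\|$.

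A nonzero vector $v\in\mathbb C^N$ satisfies $\lambda^{\rm T}v=0$ for at most $N-1$ elements of $\Lambda$. Since $|\Lambda|>(d'+1)(N-1)$, the function

$$\sum_{\lambda\in\Lambda}\prod_{j=0}^{d'}|\lambda^{\rm T}v_j|^2$$

is positive on the compact set of tuples of unit vectors $v_0,\dots,v_{d'}$. Let $\kappa_0>0$ be its minimum. Multiplying (A1) by $\lambda^{\rm T}(z-\vartheta)$ and summing over $\Lambda$ gives (9) with $\kappa=\kappa_0\,c\,b\prod_j\delta_j^2$. ∎

**Proof of Lemma 3.**

*Step 1: the degree is odd.* This step needs only a locally Lipschitz $f$. Let $\phi_t$ be the flow, and let $\mathbb B$ be the open ball of radius $R+1$. By (1), all equilibria lie in $\mathbb B$. No point of the boundary sphere is periodic, and $\phi_T$ maps this sphere into $\mathbb B$ for large $T$.

Hence $(\phi_t(z)-z)/t$, $0\le t\le T$, is a nonvanishing homotopy on the sphere from $f$ to an inward-pointing field. Therefore $\deg(f,\mathbb B,0)=(-1)^N$.

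*Step 2: perturbed zeros as series.* Multiply $f$ by the square of its common denominator. This changes neither its real zeros nor its degree, so $f$ may be assumed polynomial.

The critical values of $f:\mathbb C^N\to\mathbb C^N$ lie in the zero set of a nonzero polynomial $E$. Choose $v\in\mathbb Q^N$ with positive entries and $E(v)\ne0$. For all small $\varepsilon\ne0$, every complex solution of

$$f(z)=\varepsilon v\tag{A2}$$

is then nondegenerate.

By Puiseux's theorem, (A2) has finitely many solutions $\zeta(\varepsilon)$ in formal Puiseux series with complex coefficients. They converge for small $\varepsilon>0$, and their values list the complex solutions of (A2) without repetition. Such a value is real exactly when the series has real coefficients, because the conjugate series is also a solution.

Let $S$ be the set of solution series without negative powers of $\varepsilon$. The other series tend to infinity as $\varepsilon\to0$. If $\zeta\in S$ is real, then $\zeta(0)$ is an equilibrium and lies in $\mathbb B$. So the real series in $S$ correspond to the solutions of (A2) in $\mathbb B$. By Step 1, their number is odd.

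*Step 3: parity.* For $\xi\in\mathbb C$, let $S_\xi$ consist of those $\zeta\in S$ for which the denominator of $h$ is nonzero at $\zeta(0)$ and $h(\zeta(0))=\xi$.

For real $\xi$, conjugation of coefficients is an involution of $S_\xi$, and its fixed points are the real series. All real series of $S$ lie in $S_\chi$. Thus $|S_\chi|$ is odd, while $|S_\xi|$ is even for every other real $\xi$.

Applied to coefficients, $\tau$ is an automorphism of the field of formal Puiseux series. It fixes $\varepsilon$, $v$ and the coefficients of $f$ and $h$, so it maps $S_\chi$ bijectively onto $S_{\tau(\chi)}$. Hence $|S_{\tau(\chi)}|$ is odd, and $\tau(\chi)=\chi$. ∎

**Proof of Lemma 4.** Let $\theta^1$ be a real twin of $\theta^0\in D_\theta$. Choose an open neighborhood $U\subset D_\theta$ of $\theta^0$ whose closure does not contain $\theta^1$. By Assumption 2, $V\cap\mathbb R^r$ is an $m$-dimensional manifold near $\psi(\theta^0)$, and $\psi(U)$ is a neighborhood of $\psi(\theta^0)$ in it.

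Take a real $\theta'$, generic over $\mathbb K_0$ and close enough to $\theta^1$. Then $\theta'\notin U$, and $\psi(\theta')=\psi(\theta)$ for some $\theta\in U$.

By the rank condition, $m$ components of $\psi$ are algebraically independent polynomials. So $\mathbb K_0(\psi(\theta'))$ has transcendence degree $m$ over $\mathbb K_0$. It is contained in $\mathbb K_0(\theta)$, so $\theta$ is generic too.

The $\mathbb K_0$-isomorphism $\mathbb K_0(\theta)\to\mathbb K_0(\theta')$, $\theta\mapsto\theta'$, between countable subfields extends to an automorphism $\tau$ of $\mathbb C$. Finally, $\tau(\psi(\theta))=\psi(\theta')=\psi(\theta)$. ∎

**Proof of Theorem 1.** Let statement 1 hold. By (4), (9) and (10),

$$\frac{d}{dt}\|z-\vartheta\|^2\le-2\gamma\kappa\Delta^\nu\|z-\vartheta\|^2,$$

which gives (11). Since $\int_{t_1}^t\Delta^\nu ds\ge\Delta_{\min}^\nu(t-t_1-t_e)$, the bounds (1) follow. So statement 1 implies statement 2, which trivially implies statement 3.

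Let statement 3 hold, and suppose that a real twin exists. Let $\mathbb K_0$ be generated by the coefficients of $F,H,\psi$, and take $\theta,\theta',\tau$ from Lemma 4. For $\Delta\equiv1$ the law is autonomous, with coefficients in $\mathbb K_0(\psi(\theta))$. By (1), its output equals $\theta$ at every equilibrium. Lemma 3, applied to each entry, gives $\theta'=\tau(\theta)=\theta$, which is a contradiction.

It remains to prove the affine statement. If there are no twins in $\mathbb C^m$, then $d=1$ and (10) is affine.

Conversely, let $F(z,1,p)=F_1(p)z+F_0(p)$ in a globally stable polynomial law. For $p\in D_\psi$, the equilibrium set is bounded and nonempty by Step 1 of the proof of Lemma 3, so $\det F_1(p)\neq0$. Therefore

$$\theta=H\big(-F_1^{-1}(p)F_0(p),1,p\big),\qquad p=\psi(\theta).$$

Clearing a power of $\det F_1$ gives a polynomial identity of the form (7). As shown in Section III, it excludes twins. ∎

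**Proof of Theorem 2.**

*Sufficiency.* With tildes denoting estimation errors,

$$\dot{\tilde x}=(A-LC^{\rm T})\tilde x+(\tilde A-\tilde LC^{\rm T})\tilde x+\tilde Ax+\tilde Bu.$$

The first matrix is Hurwitz, and $x,u$ are bounded. By (11), the errors $\tilde A,\tilde B,\tilde L$ decay exponentially in $t-t_1$, uniformly in $t_1$ and on bounded sets of initial states. Variation of constants and Gronwall's inequality give the same property for $\tilde x$. This proves (1).

*Necessity.* Suppose that a globally stable rational observer and a real twin both exist.

*Step 1: an experiment.* Put

$$\pi_u(s)=\det(sI-A),\qquad\pi_y(s)=C^{\rm T}\mathrm{adj}(sI-A)B,\qquad\pi_K(s)=\det(sI-A_K).$$

Fix a function $\eta_0$ that is supported in $[0,1]$, is smooth on $(0,\infty)$, and equals $t^{2n+1}$ on $[0,\frac12]$. Let $\eta(t)=\sum_{j\ge1}\eta_0(t-2^j)$. For $x(0)=0$ and $u=\pi_u(\partial)\pi_K(\partial)\eta$, substitution into (2) and (3) gives

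$$\begin{aligned}x&=\mathrm{adj}(\partial I-A)B\,\pi_K(\partial)\eta,& y&=\pi_y(\partial)\pi_K(\partial)\eta,\\ \Omega&=\mathrm{adj}(\partial I-A_K)\pi_y(\partial)\eta,& P&=\mathrm{adj}(\partial I-A_K)\pi_u(\partial)\eta.\end{aligned}\tag{A3}$$

These signals and $u$ are continuous and bounded, and they vanish between the pulses.

To verify FE, let $\mathrm{col}\{v_1,v_2,v_3\}^{\rm T}\varphi\equiv0$ on $[0,3]$. On $[0,2]$ only the last block of $\varphi$ is nonzero, so $v_3=0$ by observability of $(C_0^{\rm T},A_K)$. Then

$$(\pi_1\pi_y+\pi_2\pi_u)(\partial)\eta_0=0,\qquad\pi_i(s)=C_0^{\rm T}\mathrm{adj}(sI-A_K)v_i.$$

Since $\eta_0$ is nonzero and compactly supported, $\pi_1\pi_y+\pi_2\pi_u=0$. By minimality, $\pi_y$ and $\pi_u$ are coprime, and $\deg\pi_1<n$. Hence $\pi_1=\pi_2=0$, so $v_1=v_2=0$. Thus Assumption 1 holds.

*Step 2: choice of the plant.* By (A3), $\varphi$ and $q$ are affine in $\psi$. So $\bar\varphi(\infty)$ and $\bar q(\infty)$ are polynomials in $\psi$ whose coefficients do not depend on $\theta$. Let $\mathbb K_0$ be generated by these coefficients and by those of $A(\cdot),B(\cdot),C,K,F,H$. Take $\theta,\theta',\tau$ from Lemma 4, and put $\mathbb K=\mathbb K_0(\psi(\theta))$.

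*Step 3: the limiting system.* As $j\to\infty$, the signals $\omega(t+2^j)$ and $x(t+2^j)$ converge locally uniformly on $\mathbb R$ to signals $\omega^*(t)$ and $x^*(t)$. In these limits there is a single pulse, the exponentials are zero, and $\bar\varphi,\bar q$ have their final values.

The bounds (1) are uniform in $t_1$. By continuous dependence, they hold for $\dot z=F(z,\omega^*(t))$ and the target $x^*$, for all $t_1\in\mathbb R$.

For $t\le0$ the signal $\omega^*$ is constant. Hence the autonomous field $f(z)=F(z,\omega^*(0))$ satisfies the first bound in (1), and its coefficients lie in $\mathbb K$.

Let $z^*$ be any real zero of $f$. Consider the solution of the limiting system that equals $z^*$ for $t\le0$. Letting $t_1\to-\infty$ in (1) gives

$$H(z(t),\omega^*(t))=x^*(t)\qquad\forall t\in\mathbb R.\tag{A4}$$

*Step 4: contradiction.* On $[0,\frac12]$ the signal $\omega^*$ is a polynomial in $t$ with coefficients in $\mathbb K$. Differentiating (A4) $i$ times at $t=0^+$ gives $h_i(z^*)=X_i(\theta)$.

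Here $h_i$ is rational over $\mathbb K$, has no real poles, and is the same function for all $z^*$. The vector $X_i(\theta)$ is the $i$-th derivative of $x^*$ at $0^+$, which by (A3) is a polynomial in $\theta$ over $\mathbb K_0$. Lemma 3 yields $X_i(\theta')=\tau(X_i(\theta))=X_i(\theta)$ for all $i$.

With $A'=A(\theta')$ and $B'=B(\theta')$, this means that

$$\big[\mathrm{adj}(\partial I-A)B-\mathrm{adj}(\partial I-A')B'\big]\pi_K(\partial)\,t^{2n+1}=0.$$

The operator has order at most $2n-1$, so it is zero. Twins share $\pi_u$, hence $(sI-A)^{-1}B=(sI-A')^{-1}B'$. Thus $A^iB=A'^iB'$ for all $i\geq0$. Then $B=B'$, and controllability gives $A=A'$. This contradicts the injectivity in Assumption 3. ∎

**Proof of Theorem 3.**

*(i) Lower bound.* Set $\Delta\equiv1$, and let $\mathbb K_0$ be generated by the coefficients of $\psi,F,H,g_j$. For a real generic $\theta$ with arbitrary signs, consider at $\mathcal Y=\psi(\theta)$ the polynomial equations in $(z,\alpha)$

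$$\mathrm{col}\{F,\ \alpha_1^2-g_1^2,\ \dots,\ \alpha_\mu^2-g_\mu^2\}=\varepsilon v.\tag{A5}$$

Choose a positive rational $v$ as in Step 2 of the proof of Lemma 3. Any two generic vectors are related by an automorphism of $\mathbb C$ over $\mathbb K_0$, so one $v$ serves for all of them.

Let $S(\theta)$ be the set of Puiseux solutions of (A5) that have no negative powers and satisfy $H=\theta$ at $\varepsilon=0$. An automorphism over $\mathbb K_0$ that maps $\theta$ to $\theta'$ maps $S(\theta)$ onto $S(\theta')$. Order the real series by their signs for small $\varepsilon>0$. Let $I(\theta)$ be the number of real series in $S(\theta)$ with all $\alpha_j>0$.

*Step 1: $I(\theta)$ is odd for $\theta\in D_\theta$ and zero otherwise.* Let $|\theta|\in D_\theta$ be the entrywise absolute value, so that $\psi(|\theta|)=\psi(\theta)$. A real solution series without negative powers and with all $\alpha_j>0$ tends to an equilibrium of the law. There $H=|\theta|$ by (1). So $I(\theta)=0$ for $\theta\notin D_\theta$.

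Now let $\theta\in D_\theta$. For small $\varepsilon>0$, the number $I(\theta)$ counts the zeros in $\mathbb B$ of the field $F-\varepsilon\,\mathrm{col}\{v_1,\dots,v_N\}$, in which successively $\alpha_j=(g_j^2+\varepsilon v_{N+j})^{1/2}$. These zeros are nondegenerate. Indeed, the solutions of (A5) are nondegenerate, and the Jacobian of its last $\mu$ equations with respect to $\alpha$ is triangular with diagonal entries $2\alpha_j\ne0$.

As $\varepsilon\to0$, this field converges uniformly on $\overline{\mathbb B}$ to the field of the law, whose degree is $(-1)^N$. Hence $I(\theta)$ is odd.

*Step 2: $2^\mu I$ is a sum of signs of polynomials.* Fix one real generic $\theta^\circ$ and a linear form $\ell$ with integer coefficients that is injective on $S(\theta^\circ)$. It is then injective on every $S(\theta)$. For $J\subset\{1,\dots,\mu\}$ put $\alpha_J=\prod_{j\in J}\alpha_j$ and

$$W_J(\theta)=\Big[\sum_{\zeta\in S(\theta)}\alpha_J(\zeta)\,\ell(\zeta)^{i+k}\Big]_{0\le i,k<|S(\theta)|}.$$

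The set $S(\theta)$ is invariant under conjugation. The Hermite–Sylvester theorem [21, Ch. 4], over the real closed field of real Puiseux series, states that the signature of $W_J(\theta)$ is the sum of $\operatorname{sign}\alpha_J(\zeta)$ over the real $\zeta\in S(\theta)$.

By (A5), $\alpha_j\ne0$ on real series. Moreover, $\sum_J\operatorname{sign}\alpha_J=\prod_j(1+\operatorname{sign}\alpha_j)$. Therefore the signatures add up to $2^\mu I(\theta)$.

Every automorphism of $\mathbb C$ over $\mathbb K_0(\theta^\circ)$ permutes $S(\theta^\circ)$. So the entries of $W_J(\theta^\circ)$ are Puiseux series with coefficients in $\mathbb K_0(\theta^\circ)$. Diagonalize all $W_J(\theta^\circ)$ by congruence over this field of series.

Write the leading coefficients of the nonzero diagonal entries as $f_1(\theta^\circ),\dots,f_k(\theta^\circ)$. After multiplication by squares, the $f_i$ are nonzero polynomials over $\mathbb K_0$. An automorphism with $\theta^\circ\mapsto\theta$ transfers these diagonalizations to $W_J(\theta)$. Consequently,

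$$2^\mu I(\theta)=\sum_{i=1}^k\operatorname{sign}f_i(\theta)\qquad\text{for all real generic }\theta.\tag{A6}$$

*Step 3: summation over the orthants.* There is a generic $\theta\in D_\theta$ at which, in each $f_i$, one monomial exceeds in modulus the sum of the moduli of the others. To obtain it, take $\theta_j=\delta^{\,l^j}$, with an integer $l\ge2$ above all the degrees and a small $\delta>0$, and perturb slightly.

As a function of $e\in\{\pm1\}^m$, each $\operatorname{sign}f_i(e_1\theta_1,\dots,e_m\theta_m)$ is then plus or minus a monomial in $e$. Its sum over $e$ is $0$ or $\pm2^m$.

Sum (A6) over the $2^m$ sign changes. By Step 1, the left side is $2^\mu$ times an odd number. The right side is divisible by $2^m$. Thus $\mu\ge m$.

*(i) Attainment.* For a sufficiently large $\nu$, take

$$\dot z_j=\Delta^\nu\big[\mathcal S_j(\mathcal Y/\Delta)-\mathcal G(\mathcal Y/\Delta)\,z_j|z_j|\big],\qquad\hat\theta=z.$$

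Global stability follows from $(z_j-\theta_j)(z_j|z_j|-\theta_j^2)\ge\frac12\theta_j(z_j-\theta_j)^2$.

*(ii)* By compactness and the rank condition, there are $\delta,\kappa>0$ such that

$$(z-\theta)^{\rm T}\nabla\psi(\bar\theta)^{\rm T}(\psi(z)-\psi(\theta))\ge\kappa\|z-\theta\|^2$$

whenever $\theta$ is in the compact set, $\|\bar\theta-\theta\|\le\delta$ and $\|z-\theta\|\le4\delta$. The inverse of $\psi$ on that set is continuous. The Stone–Weierstrass theorem therefore gives a polynomial $\bar\theta(p)$ with $\|\bar\theta(\psi(\theta))-\theta\|\le\delta$ there.

With $p=\mathcal Y/\Delta$, $l=\deg\psi$ and $\hat\theta=z$, take

$$\dot z=-\Delta^\nu\Big[\nabla\psi(\bar\theta)^{\rm T}(\psi(z)-p)+\gamma\max\{\|z-\bar\theta\|^2-\delta^2,\,0\}^{l}\,(z-\bar\theta)\Big].$$

For a large $\nu$ the denominators cancel, and this is a law with one absolute value.

The inner product of $z-\theta$ with the second term in brackets is always nonnegative. For $\|z-\theta\|\ge4\delta$ it is at least $\frac34\,2^{-l}\gamma\|z-\theta\|^{2l+2}$, while the inner product with the first term is $O(\|z-\theta\|^{l+1})$ uniformly in $\theta$. For a large $\gamma$ it follows that

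$$\frac d{dt}\|z-\theta\|^2\le-2\kappa\Delta^\nu\|z-\theta\|^2$$

for all $z$, which proves global stability. ∎
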